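# FACETS OF THE ASYMMETRIC TRAVELING SALESMAN POLYTOPE ON WHICH DIMENSION REDUCTION BY BOUNDS AND SUBTOUR CONSTRAINTS LASTS ONLY $n^{1+o(1)}$ STAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A facet of the asymmetric traveling salesman polytope on $n$ nodes has dimension $n^2-3n$, so Carr's dimension reduction technique needs that many stages to certify it completely. For infinitely many $n$ we construct a facet on which at most $n(\log n)^{O(1)}$ stages can use a variable bound or a subtour elimination constraint, whatever inequalities the other stages use. This is best possible up to the logarithmic factor.

## 1 Introduction

The asymmetric traveling salesman polytope $P_n$ is the convex hull of the tours (directed hamilton cycles) of the complete digraph on $n$ nodes. The degree equations generate its equality system, and its dimension is $n^2-3n+1$ [1]. Let $x(S)$ be the sum of the variables of the arcs inside a node set $S$. We call the bounds $0\le x_a\le 1$ and the subtour elimination constraints $x(S)\le |S|-1$ the *elementary* inequalities.

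Fischetti [2] and Carr [3] proved that clique trees define facets of $P_n$, except for the comb on six nodes. Carr's proof introduces the *dimension reduction technique*. Each *stage* sets a valid inequality to equality and exhibits a tour that is thereby lost. A run of $k$ stages that ends in a nonempty face certifies dimension at least $k$. Once the clique tree equation has been imposed, all of Carr's stages use nonnegativity constraints or two-city subtour constraints. He suggests that with enough patience the technique is almost sure to work, and that a computer might carry it out.

We determine, up to a logarithmic factor, how much elementary inequalities can certify in the worst case.

**THEOREM:** There is a constant $c$ such that, for infinitely many $n$, the polytope $P_n$ has a facet $F$ with the following properties.

(a) Every list of tours of $F$ in which each tour uses an arc not used by any earlier tour has at most $n(\log n)^c$ members.

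(b) In every chain $F=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_k\neq\emptyset$ of faces, at most $n(\log n)^c$ of the $F_i$ are obtained from $F_{i-1}$ by setting an elementary inequality to equality.

On the other hand, for $n\ge5$ every facet of $P_n$ admits $n-2$ stages that use only nonnegativity constraints.

On $F$, then, elementary inequalities certify only about the square root of the dimension. Part (a) also limits sequential lifting from the polytope of a subdigraph. Each lifted arc contributes a tight tour with a new arc, so at most $n(\log n)^c$ coefficients of $F$ can be obtained that way.

Work extending the clique tree theorem, such as [4, 5], produces further classes of facets. On the negative side, Papadimitriou and Wolfe [6] showed that recognizing traveling salesman facets is $D^p$-complete. Billera and Sarangarajan [7] showed that every 0-1 polytope is affinely equivalent to a face of some $P_n$. Their faces come from setting arcs to zero, and they give no control over a facet, whose tours use every arc but at most one. We know of no earlier facets for which the lengths in (a) or (b) were shown to be $o(n^2)$.

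## 2 Background for the proof

### 2.1 counting stages

For $n\ge5$ the constraints $x_a\ge0$ define distinct facets [1]. So for any facet there is a node all of whose $n-1$ outgoing arcs occur in tours of the facet. Setting $n-2$ of them to zero, one at a time, proves the last sentence of the theorem.

The *support* of a set of tours, or of a face, is the set of arcs that it uses. The next lemma is a standard uncrossing argument [8, 9].

**LEMMA 1:** In any chain of nonempty faces of $P_n$, at most $2n$ stages use an elementary inequality and leave the support unchanged.

**PROOF:** A stage that uses a bound changes the support. For subtour constraints it suffices to consider sets avoiding a fixed node.

Suppose a subtour stage from $F_{i-1}$ to $F_i$ keeps the support. Let $\mathcal L$ be a largest laminar family of sets tight on $F_{i-1}$. Among the sets tight on $F_i$ but not on $F_{i-1}$, choose $S$ crossing the fewest members of $\mathcal L$.

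Suppose $S$ crosses $T\in\mathcal L$. The sum of the slacks of $S$ and $T$ equals the sum of the slacks of $S\cap T$ and $S\cup T$, plus the variables of the arcs between $S\setminus T$ and $T\setminus S$. All these terms vanish on $F_i$, and so the arc variables vanish on $F_{i-1}$ as well. Hence one of $S\cap T$ and $S\cup T$ is tight on $F_i$ but not on $F_{i-1}$. Both cross fewer members of $\mathcal L$ than $S$ does, a contradiction.

So $\mathcal L\cup\{S\}$ is laminar. The largest size of a tight laminar family therefore grows at this stage. It never decreases, and it is at most $2n$. ∎

### 2.2 outline of proof

We divide nearly all arcs into about $n$ *bundles*. We then build a facet whose tours use none, all, or all but one of the arcs of each bundle.

The first part encodes a Boolean formula in the stable sets of a graph $H$, using cliques of local assignments as in [10]. The second part describes the solutions of the formula. Each solution allows a few *links* at chosen places to be switched off.

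The third part defines an inequality whose cheap tours traverse the edges of $H$ in runs, one run for each vertex of a minimum vertex cover. This idea comes from Karp's reduction [11]. Where links are switched off, runs must be joined by the arcs of a bundle. The fourth part obtains a facet by simultaneous lifting, as in Zemel [12].

Throughout, $m$ is a large integer and *small* means at most $(\log m)^{O(1)}$. Put $R=601$ and $U=m^4$, and let $B$ be the power of two with $20m^5\le B<40m^5$.

# Part I: the graph

## 3 the formula

The formula is divided into *blocks* $0,\dots,m$. Each clause is given a *team* of 25 *columns*, and the columns are numbered within their block.

An *order* consists of:

- a set of blocks, which is an arithmetic progression with at most one term deleted;
- a column number;
- an instruction, which is *free*, *force* or *kill*;
- a *label* of $\lceil\log_2m\rceil$ bits.

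A *program* is a list of at most $30R$ orders, so it has $O(\log m)$ bits.

Each block has Boolean variables for a program, a counter, a *tag* and two labels. A tag has two entries. Each entry is blank, or names a column of the block together with an instruction.

The clauses of block $j$ say that its tag and labels record the first two orders, if any, whose sets contain its counter. For $j\ge1$ they also say that its program equals that of block $j-1$, and that its counter is larger by one. The counter of block 0 is zero.

Block 0 has further variables. Some describe a *mode*. The modes are listed in Section 6, and each has a program and an integer *price*. There are also *filler* variables, three for each weight $1,2,4,\dots,B/2$. The clauses of block 0 say that:

- the mode is on the list, and the program is the program of the mode;
- the weights of the true fillers sum to $B$ minus the price, except in a kill mode, where they sum to 0.

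We write these conditions as circuits and convert the circuits to clauses of at most three literals, using auxiliary variables. By introducing copies, we make every clause contain a variable outside the tags.

Blocks $1,\dots,m$ have the same small set of clauses, up to a shift. The number of clauses of block 0 is also small, as we check in Section 6.3. A tag therefore needs only $O(\log\log m)$ bits, and we give it only that many.

## 4 options and darts

A column of block $j$ *holds* the variables of its clause and the tags of blocks $j-1,j,j+1$, where these exist. For each filler $z$, choose a column $X_z$ that holds $z$, with different columns for different fillers.

An *option* of a column is an assignment to the variables it holds that satisfies its clause, together with a *color* in $\{0,\dots,R-1\}$. Options that differ only in color are *twins*. An option *ignores* the columns named in its tags, of which there are at most six.

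Each block has a small number of options. Blocks $2,\dots,m-1$ are called *regular*, and they all have the same number $Q$ of options. Number these $0,\dots,Q-1$, in the same way in every regular block, so that the number of an option is congruent to its color modulo $R$. Number the options of the other blocks arbitrarily.

Let $u,v$ be options of different columns in equal or consecutive blocks, and let $Y$ be the column of $v$. We say that $u$ *objects* to $v$ if one of the following holds:

(i) $u$ does not ignore $Y$, and $u,v$ disagree on a variable;

(ii) an entry of a tag of $u$ kills $Y$;

(iii) an entry of a tag of $u$ forces $Y$, and $u$ assigns a bit of that entry's label differently from the same bit of the number of $v$;

(iv) $Y=X_z$, and $u,v$ disagree on $z$.

The vertices of $H$ are the options. Each column is a clique. Options of different columns are adjacent if one of them, say $u$, objects to the other, $v$, and $v$ does not ignore the column of $u$.

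**LEMMA 2:** Let $I$ be a stable set that meets every column. Then the formula has a satisfying assignment such that no column is killed, $I$ contains the labeled option of every forced column, and the option of $I$ in each $X_z$ gives $z$ its assigned value.

**PROOF:** If two members of $I$ in equal or consecutive blocks disagree, then one ignores the column of the other.

Suppose the largest agreeing class in a team omits $b$ members. Then every member disagrees with at least $b$ others, so $25b/2\le6\cdot25$ and $b\le 12$. Each team thus has 13 agreeing members.

Two such sets of 13 in equal or consecutive blocks agree on their common variables, since $13^2>6\cdot26$. The blocks in which a variable is held are consecutive. So these majorities define one satisfying assignment.

Now let $v\in I$. Every team in the block of $v$ has a majority member, other than $v$, whose column $v$ does not ignore. That member cannot object to $v$. Rules (ii), (iii) and (iv) give the three conclusions. ∎

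A *dart at $u$* is an ordered pair $d=(u,v)$ of adjacent options. Its reverse is $\bar d=(v,u)$, and its block is the block of $u$.

Order the darts at $u$ as follows. The darts to options of even color in the column of $u$ come first, then the darts leaving the column, then the darts to options of odd color in the column. The very first and the very last dart go to twins of $u$. Use the same ordering in all blocks $3,\dots,m-2$. Let $p(d)$ and $p^*(d)$ be the numbers of darts at $u$ before and after $d$.

# Part II: links and modes

## 5 links

For $0\le i<Q$ put $a_i=10(i+2Qi^2)$. The differences $a_i-a_{i'}$ with $i\ne i'$ are distinct, since such a difference determines both $i-i'$ and $i+i'$. Put $D=400Q^3$, so that $a_i+1\le D/10$.

Give option $i$ of regular block $j$ the *row* $j+a_i$ and the *slot* $Q(j+a_i)+i$. Every slot in rows $D,\dots,m-1$ is occupied exactly once. Cut these slots into consecutive *stations* of $R$ slots each.

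The options that do not occupy these slots are *strays*. They lie in blocks below $D$ or above $m-D$, so their number has a small upper bound $N$. Add the $k$th stray to the first station of row $(k+2)D$.

The blocks $(N+3)D,\dots,m-D$, along with their options and darts, are called *core*. Only a small number of darts are not core. The *type* of a core dart is the dart up to a shift of blocks, and the number of types is small.

Let $h(u)$ be the station of $u$. Strays and options of color 0 have displacement $+1$. The other 600 colors are divided equally among the displacements $\pm1,\pm2,\pm3$. The *target* $t(u)$ is $h(u)$ plus the displacement, if that station exists. We say that $u$ *links to* every other option in the stations $h(u)$ and $t(u)$.

The *vicinity* of $u$ consists of the options in stations at distance at most 10 from $h(u)$.

**LEMMA 3:** Fix a block $j$. Consider all pairs $(u,v)$ with $u$ in block $j$ and $v\ne u$ in the vicinity of $u$. For different pairs, the blocks of the options $v$ are at distance at least 8 from each other, and they are at distance at least 8 from $j$. If $j$ is core, these blocks are regular and within $D/10$ of $j$.

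**PROOF:** Suppose neither option is a stray, and let their numbers be $i$ and $i'$. A vicinity spans fewer than $Q$ slots. So $i'\neq i$, the pair is determined by $(i,i')$, and the block of $v$ is within 1 of $j+a_i-a_{i'}$. These differences are distinct nonzero multiples of 10.

The rows containing strays are $D$ apart. They are at least $2D$ from the blocks that strays come from. Hence the vicinities of the strays of block $j$ contribute blocks in ranges far from each other and from all the other blocks in question. Within one such vicinity, the distinct values $a_{i'}$ again give spacing at least 8.

Finally, at most one pair has a stray as $v$. In that case $j$ is within $D/10$ of a row containing a stray, and the block of $v$ is far from $j$ and from the other blocks. This case does not arise for core $j$. ∎

In particular, different options of one block have disjoint vicinities.

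## 6 modes

### 6.1 openings

To *force an option* is to force its column, with the number of the option as label.

Let $d=(u,v)$ be a core dart, and let $X$ be the column of $u$. We choose a *mate* $u'\in X\setminus\{u\}$. If $v\in X$, take $u'=v$. Otherwise take an option of even color whose tags free the column of $v$ and name nothing else. It exists because the clause of $X$ has a variable outside the tags, and it is not adjacent to $v$.

The *exit opening at $d$* consists of these instructions:

- free $X$, and force $v$ if $v\notin X$;
- force every option to which $u$ links;
- force every option that links to $u'$ or to which $u'$ links.

The *entry opening at $d$* is defined in the same way, with two changes. Odd color replaces even color, and the second instruction forces every option that links to $u$.

We call $u$ the *center* of the opening. All choices are made to depend only on the type of $d$. An opening has at most $5R+2$ instructions. By Lemma 3, its forced options lie in blocks at least 7 apart.

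### 6.2 bundles

Call an ordered pair $(d,e)$ of core darts *long* if their blocks $i,j$ satisfy $|i-j|\ge D$. Its *toll* is
$$4U+p(d)+p^*(e)+(i+j)^2 .$$

Fix the two types, the sum $K=i+j$, and a residue $r$ modulo $2D$. The corresponding *bundle* consists of the long pairs with these types and this sum for which
$$i<j,\quad i\equiv r\qquad\text{or}\qquad j<i,\quad j\equiv r+D \pmod{2D}.$$

The nonempty bundles partition the long pairs. Their number is at most $m$ times a small number, and each has at most $m$ members.

The blocks occurring in one bundle are at least $D$ apart. Those below $K/2$ belong alternately to first and second darts of pairs, and so do those above $K/2$.

### 6.3 the list of modes

| mode | program | price |
|---|---|---|
| plain | free at most two columns, in blocks at least 8 apart | $0$ |
| kill | kill one column | $0$ |
| exit test at a core dart $d$ | the exit opening at $d$ | $3U+2p(d)$ |
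| entry test at a core dart $d$ | the entry opening at $d$ | $3U$ |
| bundle mode $M'$ | for each $(d,e)\in M'$, the exit opening at $d$ and the entry opening at $e$ | total toll of $M'$ |

Here $M'$ is nonempty and is either a bundle or a bundle with one pair removed. Its openings form at most four arithmetic progressions, each missing at most one term, so $30R$ orders suffice. The plain mode that frees nothing is the *empty mode*. No block receives more than two instructions, and every price is at most $B/4$.

The construction of block 0 is not circular. A mode is described by $O(\log m)$ bits. Checking it and computing its program and price requires only arithmetic and a table of openings indexed by type. The table is small and depends only on the regular blocks. Block 0 enters the computation only through two numbers of $O(\log m)$ bits, namely $N$ and its own number of columns.

So a small bound on the number of clauses of block 0 can be fixed in advance, and then attained by repeating clauses. This bound determines the two numbers.

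### 6.4 standard sets

Given a mode and a satisfying assignment for it, a *standard set* $I$ consists of:

- the forced options and the mates;
- any one option from each column freed by a plain mode, with the assigned value of $z$ if the column is $X_z$;
- from each column that receives no instruction, the option of color 0 that agrees with the assignment.

In up to ten columns of the last kind we allow a different color. Thus any ten prescribed options of such columns can be kept out of $I$, and we use this without further mention.

Options in $I$ are *absent*, and the others are *present*.

The set $I$ is stable. An option of the last kind objects to no member of $I$, and it ignores the instructed columns in its own and the neighboring blocks. The remaining members are pairwise nonadjacent, by their spacing and by the choice of mates.

The same reasoning gives two facts that we use repeatedly.

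- In a plain mode, a present option of a freed column has just one absent neighbor, which lies in its own column. In $X_z$ this applies to the options with the assigned value of $z$.
- The only absent neighbors of the center of an opening at $(u,v)$ are $u'$ and $v$. Among the darts from $u$ to absent options, $(u,v)$ comes last for an exit opening and first for an entry opening.

A *string* is a sequence of distinct present options.

**LEMMA 4:** Take a standard set, and possibly discard one present option. Let disjoint strings of the remaining present options be given. Assume that they either have at most ten options in all, or are the pairs of centers corresponding to the pairs of a bundle mode.

Assume also that each exit center is discarded or begins a string of length two, and that each entry center ends a string of length two.

Then the remaining present options have a cyclic order that contains every string consecutively, and in which all other consecutive pairs are links.

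**PROOF:** For each opening call the stations $h(u),h(u'),t(u')$ *broken*, and also $t(u)$ if it is an exit opening. The only present options in broken stations are centers. By Lemma 3, broken stations occur in groups of at most two, and different groups are more than 10 apart. So consecutive unbroken stations are at distance at most 3.

Apart from $v$, each option forced by an opening lies in a broken station or has one as its target. Therefore each unbroken station has at least 70 available options whose target is the next unbroken station, and likewise for the previous one. Here available means present, not discarded and in no string.

Similarly, there are available options in unbroken stations that link to any given exit center. Put one of them in front of each string that begins with an exit center.

Form a directed multigraph on the unbroken stations. Each string gives an arc from the station of its first option to the station of its last option. If the last option is an entry center, use its target instead.

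The net number of these arcs across any gap between consecutive stations is at most 10. For a bundle mode this follows from the alternation noted in 6.2, because the openings occur in the same order along the stations as along the blocks.

Across each gap add between 1 and 11 arcs in each direction, so that the net number becomes zero. Represent the added arcs by distinct available options.

The multigraph is now connected and balanced. Follow an Euler tour of it, and insert the unused options of each station when that station is first reached. ∎

# Part III: the inequality

## 7 tours on the darts

The nodes of our complete digraph are the darts of $H$. Their number $n$ is at least $m$ and at most $m$ times a small number.

For an edge $y$ of $H$ with darts $d,\bar d$, let
$$s_y=1-x_{d\bar d}-x_{\bar d d}\ge0 .$$
Every arc not of this kind goes from a dart $d$ to a dart $\bar e$ of a different edge. We call it the *step* $d\Rightarrow e$. A step is *inner* if $d$ and $e$ are at the same option, and otherwise it is a *jump*.

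In a tour, call $d$ *active* if the arc from $d$ to $\bar d$ is not used. By the degree equations, the steps of the tour form a permutation of the active darts. An edge $y$ has $1+s_y$ active darts. Hence the options with no active dart form a stable set.

After a step $d\Rightarrow e$, with $e$ on the edge $y$, the tour's next step leaves $e$ if $s_y=0$ and leaves $\bar e$ if $s_y=1$. So the cycles of the permutation are connected to one another through the edges with $s_y=1$. Tours with all $s_y=0$ correspond exactly to cyclic sequences containing one dart from each edge.

The following steps are called *basic*, and each has a toll.

| step $d\Rightarrow e$ | condition | toll |
|---|---|---|
| forward | inner, $p(d)<p(e)$ | $0$ |
| backward | inner, $p(d)>p(e)$ | $2(p(d)-p(e))$ if core, otherwise $0$ |
| link step | the option of $d$ links to the option of $e$ | $0$ |
| exit step | $d$ is at a core option $u$, and $e=e_u$ | $3U+2p(d)$ |
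| long step | $(d,e)$ is long | as in 6.2 |

For $u$ in block $j$, the dart $e_u$ is the first dart of a fixed option in block $j+4$. By Lemma 3 the five classes are disjoint. From now on we regard bundles as sets of long steps.

Put $W(u)=B-\operatorname{weight}(z)$ if $u\in X_z$ makes $z$ true, and $W(u)=B$ otherwise. Thus $W(u)\ge B/2$. Define
$$f(x)=\sum_u W(u)\,x(\text{jumps leaving }u)+\sum_{a\text{ basic}}\operatorname{toll}(a)\,x_a-C,$$
where $C=\sum_uW(u)-B\cdot(\text{number of columns})+B$.

For a stable set $I$ that misses $q$ columns,
$$\sum_{u\notin I}W(u)-C=(q-1)B+\sum_{u\in I}(B-W(u)).\tag{1}$$
By the filler condition, this equals minus the price if $I$ is a standard set or a set as in Lemma 2.

A *standard tour* is built from a standard set as follows. Activate one dart of each edge, always at a present option, so that every present option gets a dart. This is automatic in a column with an absent option, and easily arranged in a killed column. Traverse the present options in an order given by Lemma 4, taking the active darts of each option consecutively. Unless stated otherwise, they are taken in increasing order. On a standard tour,
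$$f=\text{total toll}-\text{price}.\tag{2}$$

Let $\xi_1,\xi_2,\dots$ be the functions $s_y$ and the variables of the nonbasic steps. Let $P^0$ be the face of $P_n$ on which they all vanish. Put
$$f_\lambda=f+\sum_i\lambda_i\xi_i .$$

## 8 needed facts about the lifted coefficients

**LEMMA 5:** If $f_\lambda\ge0$ is valid for $P_n$, then:

(i) $\lambda_a\ge0$ for every nonbasic step $a=(d\Rightarrow e)$, and $\lambda_a\ge5U/2$ if $d$ or $e$ is core;

(ii) $\lambda_y\ge W(u)$ for each end $u$ of an edge $y$, and $\lambda_y\ge W(u)+5U/2$ if $u$ is core.

**PROOF:** (i) Let $d$ be at $u$ and $e$ at $w$. Then $u\neq w$, and $u$ does not link to $w$.

If $u$ is core, use the exit test at a dart $(u,u')$ inside the column of $u$. By Lemma 3 we can choose $u'$ so that $w$ is outside its vicinity. Then $w$ is neither forced nor the mate, so it can be kept present. If only $w$ is core, use an entry test centered at $w$ in the same way. If neither is core, use the empty mode.

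Take a standard tour with the string $(u,w)$ in which $d$ and $e$ are active. Move $d$ to the end of the darts of $u$, and $e$ to the beginning of the darts of $w$.

The only nonzero $\xi_i$ is $x_a=1$. The toll comes from at most two backward steps, so it is small, and it is zero if neither option is core. By (2), $\lambda_a$ is at least the price minus this toll.

(ii) Let $y=uv$. If $u$ is core, use the exit test at a dart $(u,u')$ inside the column of $u$, with $u'\ne v$. Otherwise use the empty mode. Keep $u$ and $v$ present, and discard $u$ in Lemma 4.

Make all darts at $u$ active, and join them in a cycle with one backward step. Make $(v,u)$ active too. Treat the remaining edges and options as in a standard tour.

The two resulting cycles meet only through $y$, so they describe one tour. Its only nonzero $\xi_i$ is $s_y=1$. No jump leaves $u$, so $f$ equals the toll of the backward step, minus the price, minus $W(u)$. The bound follows. ∎

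## 9 determining the tight tours

**LEMMA 6:** We have $f\ge0$ on $P^0$. Moreover, let $\lambda$ satisfy (i) and (ii) of Lemma 5. Then the set of long steps of a tour with $f_\lambda\le0$ is empty, or is a bundle, or is a bundle with one step removed.

**PROOF:** Take such a $\lambda$ and a tour with $f_\lambda\le0$. We prove the second claim, and we show that $f_\lambda\ge0$ if the tour is in $P^0$. Since $f=f_\lambda$ on $P^0$, this proves the first claim too.

A tour without jumps has no long steps and is not in $P^0$. So assume that there is a jump.

Deleting the jumps from the permutation leaves *pieces*, each at a single option. A piece is either a path, possibly of one dart, or a cycle, which we call a *loop*. One jump leaves each path.

Take a spanning tree on the cycles of the permutation, using edges with $s_y=1$, and root it at a cycle containing a jump. The tree assigns to every loop its own edge $y$, incident with the option of the loop.

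Let $T$ be the total toll, plus $5U/2$ for each core loop and for each nonbasic step with a core dart. The bounds on $\lambda$ give
$$f_\lambda\ \ge\ T+\sum_{\text{pieces}}W(\text{option of the piece})-C .$$

Let $I$ be the stable set of options with no active dart. If $I$ misses a column, then (1) gives $f_\lambda\ge T\ge0$. Hence $T=0$, and there are no long steps.

Otherwise Lemma 2 gives a mode, which is not a kill mode, and (1) equals minus its price. A second piece at an option would add at least $B/2$, which exceeds the price. So every option outside $I$ has exactly one piece, and
$$0\ge f_\lambda\ge T-\text{price}.$$

Consider an opening of this mode, with center $u$ and mate $u'$. Its forced options are in $I$. So no link step enters or leaves $u'$. No link step leaves $u$ in an exit opening, and none enters $u$ in an entry opening. At most one of $u,u'$ is in $I$. If $u'\in I$, then the dart at which the opening is made is active.

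*Plain modes and tests.* The price is less than $4U$, so there are no long steps. Suppose the tour is in $P^0$. We must show that $T$ is at least the price, which is clear for a plain mode.

A basic jump other than a link step has toll at least $3U$. In a test, $u'\notin I$ would require two such jumps, which exceeds the price. Hence $u'\in I$ and $u\notin I$.

In an entry test, one such jump enters $u$, and so $T\ge3U$. In an exit test at $d$, the path at $u$ contains $d$ and is left by an exit step from some dart $b$. Its backward steps have total toll at least $2(p(d)-p(b))$. So $T\ge3U+2p(d)$.

*Bundle modes.* Let $|M'|=k$. The price is less than $4Uk+U/2$.

Charge the freed column of each of the $2k$ openings as follows:

- $2U$ for each end of a long step in the column;
- $5U/2$ for each loop in the column;
- $5U/2$ for each jump with an end in the column that is neither long nor a link step.

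Every step between two of these columns is long. Therefore $T$ is at least the total charge, plus $2U$ for each end of a long step outside these columns.

Each of the columns is charged at least $2U$. By the bound on the price, each is charged exactly $2U$, and no long step has an end elsewhere. A mate outside $I$ would cause a charge of at least $5U/2$, so all mates are in $I$. It follows that there are exactly $k$ long steps, and that they match the exit centers to the entry centers.

Suppose the exit center for the dart $d$ is left from the dart $b$. Its path contains $d$. So $p(b)$ plus the backward tolls on this path is at least
$$p(b)+2\max\{0,\,p(d)-p(b)\}\ \ge\ p(d),$$
with equality only if $b=d$. The same holds at entry centers, with $p^*$ in place of $p$.

The sums $i+j$ of the $k$ long steps add up to $kK$. So their squares add up to at least $kK^2$, with equality only if every sum is $K$.

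Hence $T$ is at least the price. Equality must hold, and this forces the set of long steps to be $M'$. ∎

# Part IV: the facet

## 10 equations satisfied by the tight tours

**LEMMA 7:** Let $g$ be an affine function that vanishes on every tour of $P^0$ with $f=0$. Then $g$ is a linear combination of $f$, the $\xi_i$ and the degree equations.

**PROOF:** We work modulo the $\xi_i$ and the degree equations. We may then assume that $g$ involves only a constant and the basic steps, with coefficients $g(d,e)$. Two further changes are allowed:

(A) Add a number to the coefficients of all steps leaving a dart, and subtract it from those of all steps entering that dart.

(B) Add a number to the coefficients of all steps leaving either dart of an edge, and subtract it from the constant.

By (2), $g$ vanishes on every standard tour that uses only basic steps and whose toll equals its price.

### 10.1 beginning phase: inside the options

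Let $d=(u,v)$. A *gap* for $d$ is a pair $(a,b)$ of darts such that:

- $a$ is an earlier dart at $u$, or a dart at an option that links to $u$;
- $b$ is a later dart at $u$, or a dart at an option to which $u$ links;
- at least one of $a,b$ is at $u$.

The *cost* of the gap is $g(a,d)+g(d,b)-g(a,b)$.

The *reference gap* of $d$ consists of its immediate predecessor and successor at $u$. If one of these is missing, use the last or first dart, respectively, of a fixed other option in the station $h(u)$.

We claim that every gap $(a,b)$ for $d$ has the same cost as the reference gap for $\bar d$.

Free the column of $u$. If $a$ is at $u$, make the first neighbor of $u$ absent. Otherwise make the last neighbor absent. In neither case is this neighbor $v$. Activate the darts at $u$ up to $a$ and from $b$ onward, omitting a range whose bounding dart is not at $u$.

If $a$ or $b$ is at another option $u_0$, free the column of $u_0$ as well. In the case of $a$, make the first neighbor of $u_0$ absent, activate its darts up to $a$, and use the string $(u_0,u)$. In the case of $b$, make the last neighbor absent, activate the darts from $b$ onward, and use the string $(u,u_0)$.

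At most one freed column is some $X_z$. If so, choose the fillers so that $z$ agrees with the option concerned. This is possible because $B$ can be represented both with and without any given filler. The absent neighbor is a twin, so it has the same value of $z$.

Keep $v$ present, and activate all its darts other than $\bar d$. If the reference gap of $\bar d$ involves another option $v_0$, keep $v_0$ present, activate all its darts, and put it next to $v$ in a string. In that case $v$ is a twin of $u$.

By Lemma 3, the options $u,v,u_0,v_0$ are distinct, and $uv$ is the only edge among them. So these choices are compatible. We can complete them to two standard tours of toll zero that differ only in whether $d$ or $\bar d$ is inserted in its gap. This proves the claim.

Applying the claim to both darts shows that all gaps for the two darts of an edge have the same cost. By (B), make this cost zero. By (A), make the coefficients of the forward steps between consecutive darts zero. The gap equations then show that all forward coefficients are zero. They also show that the coefficient of a link step depends only on its two options. Call it $\gamma(u,v)$.

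### 10.2 middle phase: links

Use the empty mode. Rearranging the interior of a string does not affect the rest of the tour.

Fix a station $s$. Take a string consisting of an option that links into $s$, then four options of $s$ in any order, then one more option of $s$. The sum of $\gamma$ along the string is independent of the order.

Identify the two ends of the string. The orders become the tours of $P_5$, whose equality system is generated by its degree equations. It follows that, for $v,v'\in s$, the difference $\gamma(u,v)-\gamma(u,v')$ is the same for all $u\notin\{v,v'\}$ that link into $s$. Hence there are functions $\varphi_s$ and $\psi$ with
$$\gamma(u,v)=\varphi_{h(v)}(u)+\psi(v).$$

For an option with a target, put $\kappa(u)=\varphi_{t(u)}(u)-\varphi_{h(u)}(u)$. Let $u_1,\dots,u_k$, with $k\le4$, lie in distinct stations and satisfy $t(u_i)=h(u_{i+1})$ cyclically. Choose another option $w_i$ with the same station and target as $u_i$. Between two further options of $h(u_1)$, compare the arrangements
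$$u_1,w_1,u_2,w_2,\dots,u_k,w_k\qquad\text{and}\qquad u_1,\dots,u_k,w_1,\dots,w_k .$$
This gives $\sum_i\kappa(u_i)=0$.

Apply this first to two options with displacements $+1$ and $-1$. Then apply it to an arbitrary option followed by unit displacements back to its station. We obtain a function $\pi$ on stations with $\kappa(u)=\pi(t(u))-\pi(h(u))$.

So $\gamma(u,v)$ is a function of $u$ plus a function of $v$. Now apply (A), with the same number for all darts of an option. This keeps the forward coefficients zero and brings $\gamma$ to the form $\gamma(u,v)=\theta(u)$.

### 10.3 ending phase: columns and remaining steps

The sum $\sum_{u\in I}\theta(u)$ is now the same for all standard sets $I$ of plain modes and kill modes.

Freeing a column $X$ shows that $\theta$ has a constant value $\theta_X$ on $X$. The exception is $X=X_z$, where $\theta$ has one value $\theta_X$ when $z$ is false and another value $\theta_X-\eta_z$ when $z$ is true.

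In the empty mode, the sum of the $\eta_z$ over the true fillers is the same for all representations of $B$. Use the representations
$$B=B/2+B/4+\dots+2^{i+1}+2^i+2^i,$$
with all choices of fillers of these weights. They give $\eta_z=\eta\cdot\operatorname{weight}(z)$ for a single number $\eta$. Killing $X$ then gives $\theta_X=\eta B$. Thus $\theta=\eta W$.

Replace $g$ by $g-\eta f$. Its forward and link coefficients are zero, and a tour of the empty mode shows that its constant is zero. We treat the other basic steps in turn.

1. *An exit step from $d$ at $u$.* Use the exit test at $d$, with the string consisting of $u$ and the option of $e_u$. Activate $e_u$ and the darts at $u$ up to $d$. The toll equals the price, and this exit step has the only undetermined coefficient.

2. *A core backward step $d\Rightarrow b$.* In the same tour, move $b$ to the end of the path at $u$, and leave by the exit step from $b$. The toll is unchanged.

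3. *A noncore backward step $d\Rightarrow b$.* Use the empty mode, with all darts of this option active. Move $b$ to the place immediately after $d$. All other inner steps are forward, and the toll is zero.

4. *A long step $a$ in a bundle $M$.* The bundle mode $M$ has a standard tour whose long steps are $M$ and whose other steps are forward or link steps. Its toll equals its price, so the coefficients sum to zero over $M$. Likewise they sum to zero over $M\setminus\{a\}$.

In each case the coefficient in question is zero, which proves the lemma. ∎

## 11 lifting

Let $\Lambda$ be the polyhedron of all $\lambda$ for which $f_\lambda\ge0$ is valid for $P_n$. It contains every vector with sufficiently large entries, since $f\ge0$ on $P^0$. By Lemma 5 it is bounded below in every coordinate. So it has a vertex $\lambda$. Put
$$F=\{x\in P_n\mid f_\lambda(x)=0\}.$$
By Lemma 6 this face is proper, since some tours use long steps from two different bundles.

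Let an affine function $g$ vanish on $F$. By Lemma 7, on $P_n$ we have
$$g=\eta f_\lambda+\sum_i\mu_i\xi_i$$
for some $\eta$ and $\mu$. The sum $\sum_i\mu_i\xi_i$ vanishes on every tour with $f_\lambda=0$. Hence $\lambda\pm\varepsilon\mu\in\Lambda$ for all sufficiently small $\varepsilon>0$. Since $\lambda$ is a vertex, $\mu=0$. So $F$ is a facet.

## 12 evaluation of results

An arc that is not a long step is of one of three kinds:

- an arc joining the two darts of an edge;
- a step with a noncore dart;
- a step between blocks less than $D$ apart.

Each block has a small number of darts, and both $D$ and the number of noncore blocks are small. So the number $L_0$ of these arcs is at most $n(\log n)^{O(1)}$. The number $L_1$ of bundles satisfies the same bound.

By Lemma 6, the support of any set of tours of $F$ contains none, all but one, or all of the steps of each bundle. Along a nested sequence of such supports, the intersection with a given bundle therefore changes at most twice. So the support changes at most $L_0+2L_1$ times, which proves (a).

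By Lemma 1, at most $L_0+2L_1+2n$ stages of any chain of nonempty faces of $F$ use an elementary inequality. This proves (b). The construction works for every large $m$, and $n\ge m$, so the theorem holds for infinitely many $n$. ∎

# Part V: conclusion

With arbitrary valid inequalities the dimension reduction technique always succeeds, because every polytope has a complete chain of faces. With elementary inequalities, the number of stages that can be guaranteed on a facet is at least $n-2$, and for infinitely many $n$ it is at most $n(\log n)^{O(1)}$. A program that searches for complete facet proofs by this technique must therefore be prepared to find other inequalities for all but a vanishing fraction of its stages.

We have not tried to make the constant $c$ small, and we do not know whether the logarithmic factor can be removed. Our argument also leaves open how many stages become possible when clique tree inequalities are themselves allowed as reducing inequalities.
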